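# A viscosity forward-backward splitting scheme with a delayed viscosity term: convergence conditions and sharp residual exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-stage inertial viscosity scheme of Ungchittrakool and Artsawang applies a $c$-contraction $f$ to an iterate. We ask what happens if, at step $k$, the map $f$ is applied to an earlier iterate $x_{n(k)}$. Under their control conditions, we characterize the delays that preserve strong convergence. We then take weights $\gamma_k=a/(k+a)$, constant splitting parameters and inertial terms of size $O(k^{-2})$, and show that a delay can improve the worst-case residual. For $n(k)=\lceil qk\rceil$, $0<q\le1$, this residual is $k^{-E}$ up to logarithmic factors, where
$$E=\max_{g\ge0}\min\Big\{1-g,\ \tfrac12\big(1-g+a(1-cq^g)\big)\Big\}.$$
If $a>1$ and $n$ is nondecreasing, unbounded and regularly varying of index $\rho$, it has order $1/k$ when $a(1-c\rho)>1$ and larger order when $a(1-c\rho)<1$.

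**Keywords:** viscosity method; forward-backward algorithm; delay; worst-case rate; monotone inclusion problem

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K05, 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to\mathcal H$ is $\mu$-inverse strongly monotone, and $B:\mathcal H\to2^{\mathcal H}$ is maximal monotone. We consider the inclusion
$$0\in Ax+Bx,\tag{1.1}$$
whose solution set $S$ is assumed nonempty. For $\lambda>0$, this set consists of the fixed points of $J^B_\lambda(Id-\lambda A)$, where $J_\lambda^B=(Id+\lambda B)^{-1}$.

In 1967, Halpern [1] obtained strong convergence to a fixed point of a nonexpansive map $T$ by averaging each step with a fixed anchor. In 2000, Moudafi [2] replaced the anchor by the value of a contraction $f$ with constant $c\in(0,1)$:
$$x_{k+1}=\gamma_kf(x_k)+(1-\gamma_k)Tx_k.\tag{1.2}$$
Suzuki [3] showed how to deduce the convergence of (1.2) from that of Halpern's method.

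In 2017, Sabach and Shtern [4] proved that (1.2) satisfies $\|x_k-Tx_k\|=O(1/k)$ for $\gamma_k=\min\{1,2/((1-c)k)\}$. These weights depend on $c$. For a fixed anchor, Lieder [5] found a tight bound and Park and Ryu [6] proved its optimality. Recent upper bounds for viscosity schemes appear in [7, 8].

In 2024, building on Kitkuan et al. [9, 10], Ungchittrakool and Artsawang [11] proposed a two-stage inertial viscosity method for (1.1). Its last line is printed as $x_{k+1}=\gamma_kf(x_n)+(1-\gamma_k)y_k$. Their proof shows that $n=k$ is intended, but the misprint suggests a question. *Which indices $n$ may be used, and is the current one the best?* An old value of $f$ is also what one has when $f$ is expensive or arrives late. We therefore fix integers $1\le n(k)\le k$ and study
$$(\textbf{Algorithm 1})\quad\begin{cases}w_k=x_k+\theta_k(x_k-x_{k-1}),\\ z_k=\alpha_kw_k+(1-\alpha_k)J^B_{\lambda_k}(w_k-\lambda_kAw_k),\\ y_k=\beta_kw_k+(1-\beta_k)J^B_{\lambda_k}(z_k-\lambda_kAz_k),\\ x_{k+1}=\gamma_kf(x_{n(k)})+(1-\gamma_k)y_k,\quad k\ge1,\end{cases}\tag{1.3}$$
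with $\alpha_k,\beta_k\in[0,1]$, $\gamma_k\in(0,1]$, $\lambda_k\in(0,2\mu)$ and $0\le\theta_k\le\theta<1$.

**Remark 1.1.** The choice $n(k)=k$ gives the method of [11]. A constant $n$ with $\theta_k=0$ gives the Halpern-type method of [10].

The tolerance of contractions to unbounded delays is classical in asynchronous computation [12]. Anchors have also been moved by operator steps [13] and reset by restarts [14]. To our knowledge, the dependence of the viscosity rate on a delay has not been determined. Our main results, Theorems 3.4 and 3.5, give the exact exponent for proportional delays and locate the threshold for the order $1/k$ among regularly varying delays. The lower bounds come from a resonance in which $f$ feeds an old oscillation back in phase with a current one.

Section 2 collects the tools, and Section 3 contains the convergence and rate theorems. Section 4 gives applications, and Section 5 concludes.

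## 2. Preliminaries

Put
$$\Gamma_k=J^B_{\lambda_k}(Id-\lambda_kA),\qquad T_k=\beta_kId+(1-\beta_k)\Gamma_k\big(\alpha_kId+(1-\alpha_k)\Gamma_k\big).$$
Then $y_k=T_kw_k$, and $T_k$ is nonexpansive and fixes every point of $S$. Let $\overline x$ be the unique point with $\overline x=\mathbf{proj}_Sf(\overline x)$. The control conditions of [11] are:

- (C1) $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.
- (C2) $\theta_k\|x_k-x_{k-1}\|=o(\gamma_k)$.
- (C3) $0<\liminf\lambda_k\le\limsup\lambda_k<2\mu$.
- (C4) $\liminf(1-\alpha_k)(1-\beta_k)>0$.

**Theorem 2.1.** [11, Theorem 3.1] *If $f$ is a contraction, $n(k)=k$ and (C1)–(C4) hold, then $x_k\to\overline x$ strongly.*

We use this only for constant $f$ and $\theta_k=0$.

Define $\pi_{0,K}=\prod_{j=1}^{K-1}(1-\gamma_j)$ and $\pi_{k,K}=\gamma_k\prod_{j=k+1}^{K-1}(1-\gamma_j)$ for $1\le k<K$. These weights sum to one, and under (C1) each tends to zero as $K\to\infty$. Moreover,
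$$v_{k+1}\le(1-\gamma_k)v_k+\gamma_kb_k\ \ (k\ge1)\quad\Longrightarrow\quad v_K\le\pi_{0,K}v_1+\sum_{k=1}^{K-1}\pi_{k,K}b_k.\tag{2.1}$$

For the rates we assume
$$\alpha_k=\alpha\in[0,1],\quad\beta_k=\beta\in[0,1),\quad\lambda_k=\lambda\in(0,2\mu),\quad\gamma_k=\frac a{k+a},\quad a>0,\tag{R}$$
and write $\Gamma,T$ for $\Gamma_k,T_k$. The weights in the experiments of [11] have this form with $a=1/100$. Since $P_k:=\prod_{j<k}(1+a/j)=C_ak^a(1+O(1/k))$,
$$\pi_{0,K}=\frac1{P_K},\qquad\pi_{k,K}=\frac{aP_k}{kP_K}=\frac{ak^{a-1}}{K^a}\big(1+O(1/k)\big).\tag{2.2}$$

**Lemma 2.2.** *Under (R) there are $\nu,C>0$, depending only on $\alpha,\beta,\lambda/\mu$, such that*
$$\|Tx-Ty\|^2+\nu\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2,\qquad\|x-\Gamma x\|\le C\|x-Tx\|.$$

*Proof.* The map $\Gamma$ is averaged, and averagedness is preserved by compositions and convex combinations [15, Chapter 4]. This gives the first inequality. Write $\Gamma=(1-\tau)Id+\tau U$ with $U$ nonexpansive and $\tau\in[\frac12,1)$. For $z=x+(1-\alpha)(\Gamma x-x)$,
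$$\Gamma z-x=(\Gamma x-x)+(1-\tau)(z-x)+\tau(Uz-Ux).$$
Hence $\|Tx-x\|=(1-\beta)\|\Gamma z-x\|\ge2(1-\beta)(1-\tau)\|\Gamma x-x\|$. □

In our examples, complex Hilbert spaces are regarded as real ones.

**Lemma 2.3.** *Assume (R). Let $N$ be a multiplication operator with values in $\{\zeta:\operatorname{Re}\zeta\ge0,\ |\zeta|\le1\}$. Put $m_*=(1-\beta)(2-\alpha)$, $A=0$ and $B=N/(\lambda m_*)$. Then $T=p(N)$ for a fixed real rational function $p(\zeta)=1-\zeta+O(|\zeta|^2)$, and $\|x-\Gamma x\|\ge\|Nx\|/3$.*

*Proof.* The map $\Gamma$ multiplies by $m_*/(m_*+\zeta)$. Expand $T$ at $\zeta=0$ and use $|m_*+\zeta|\le3$. □

**Lemma 2.4.** [16] *For $\ell>0$, the set $\{u\in\mathbb R^J:0\le u_1\le\dots\le u_J,\ u_j\le j\ell\text{ for all }j\}$ has volume $\ell^J(J+1)^{J-1}/J!$.*

**Theorem 2.5.** (Kirszbraun–Valentine [17]) *A $c$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $c$-Lipschitz extension to the whole space.*

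## 3. Main results

We first determine the admissible delays, using Suzuki's comparison idea [3].

**Theorem 3.1.** *Fix $c\in(0,1)$, a delay $n$, and parameters satisfying (C1), (C3) and (C4). The following are equivalent.*

(i) *For every problem (1.1) and every $c$-contraction $f$, each sequence generated by Algorithm 1 and satisfying (C2) converges strongly to $\overline x$.*

(ii) *For every $m$, $\ \sum_{1\le k<K,\ n(k)\le m}\pi_{k,K}\to0$ as $K\to\infty$.*

*In particular, (i) holds whenever $n(k)\to\infty$.*

*Proof.* Assume (ii). By (C2), there is $M$ with
$$\|x_{k+1}-\overline x\|\le(1-\gamma_k)\|x_k-\overline x\|+\gamma_k\big(c\|x_{n(k)}-\overline x\|+M\big).\tag{3.1}$$
By induction, $\|x_k-\overline x\|\le D:=\max\{\|x_1-\overline x\|,M/(1-c)\}$.

Let $x'_1=x_1$ and $x'_{k+1}=\gamma_kf(\overline x)+(1-\gamma_k)T_kx'_k$. Then $x'_k\to\overline x$ by Theorem 2.1, and
$$\|x_{k+1}-x'_{k+1}\|\le(1-\gamma_k)\|x_k-x'_k\|+\gamma_k\big(c\|x_{n(k)}-\overline x\|+o(1)\big).$$
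Put $\Lambda=\limsup\|x_k-\overline x\|$. Given $\varepsilon>0$, there is $m$ such that $\|x_{n(k)}-\overline x\|\le\Lambda+\varepsilon+D\mathbf 1_{\{n(k)\le m\}}$. Now (2.1) and (ii) give $\Lambda\le c(\Lambda+\varepsilon)$, so $\Lambda=0$.

Conversely, take $\mathcal H=\mathbb R$, $A=B=0$, $f(x)=cx$, $x_1=1$ and $\theta_k=0$. All iterates are positive, and $x_K$ is at least $c\min_{1\le i\le m}x_i$ times the sum in (ii). Since $\overline x=0$, (i) implies (ii). □

A slowly growing $n$ makes the anchor almost constant, so one might hope to allow $c=1$. This is impossible. The proof combines a separation of time scales in the spirit of Baillon [18] with the Gaussian curve used in [19].

**Theorem 3.2.** *Assume (C1), (C3), (C4), $\theta_k=0$ and $n(k)\to\infty$, and take $f=Id$. There is a problem (1.1), with $B=0$ and $A$ the gradient of a convex function, on which Algorithm 1 does not converge strongly from some initial point.*

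*Proof.* Let $G(s)\in L^2(\mathbb R)$ be translates of a Gaussian with $\langle G(s),G(t)\rangle=e^{-(s-t)^2}$. For $j\ge0$ put
$$s_j=\sum_{i=1}^j\frac1i,\qquad r_j=\exp\Big(-\sum_{i=1}^ji^{-2}\Big),\qquad v_j=r_jG(s_j).$$
Let $C_j$ be the closed convex cone generated by $\{G(s):s\ge s_j\}$. For $d\ge0$,
$$\langle v_{j-1}-v_j,G(s_j+d)\rangle=r_{j-1}\big(e^{-(d+1/j)^2}-e^{-d^2-1/j^2}\big)\le0,$$
with equality at $d=0$. Hence $v_j=\mathbf{proj}_{C_j}v_{j-1}$.

Take $x_1=v_0$ and $A=\sum_{i\ge1}\tau_i(Id-\mathbf{proj}_{C_i})$, where $\tau_i>0$ and $\sum\tau_i\le1/(2\mu)$. This is a $\mu$-inverse strongly monotone gradient, and $A0=0$. Let $A^{(j)}$ be the $j$-th partial sum and $x_k^{(j)}$ the corresponding iterates. All points involved lie in the unit ball. Thus adding terms of total weight $\tau$ changes the $k$-th iterate by at most $4\mu k\tau$.

Let $\varepsilon=e^{-2}/4$. We choose the $\tau_j$ successively so that $\limsup_k\|x_k^{(j)}-v_j\|<\varepsilon$. This is clear for $j=0$. Suppose that $\|x_k^{(j-1)}-v_{j-1}\|<\varepsilon'<\varepsilon$ for $k\ge k_1$. Choose $k_2\ge k_1$ with $n(k)\ge k_1$ for $k\ge k_2$. For all sufficiently small $\tau_j$, we have $\|x_k^{(j)}-v_{j-1}\|<\varepsilon'$ on $[k_1,k_2]$.

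Define $x'_k=v_{j-1}$ on $[k_1,k_2]$, and continue this sequence by the recursion for $A^{(j)}$. By nonexpansiveness, $\|x^{(j)}_k-x_k'\|\le\varepsilon'$ for $k\ge k_1$. On the segment $[v_{j-1},v_j]$ we have $A^{(j)}x=\tau_j(x-v_j)$. Therefore $x_k'=v_j+t_k(v_{j-1}-v_j)$, with $t_k\in[0,1]$ and
$$t_{k+1}\le\gamma_k+\big(1-(1-\beta_k)\lambda_k\tau_j\big)t_k\qquad(k\ge k_2).$$
Thus $t_k\to0$, which completes the induction.

At stage $j$, also pick $K_j>K_{j-1}$ with $\|x^{(j)}_{K_j}-v_j\|<\varepsilon$, and require $4\mu K_j\sum_{i>j}\tau_i\le\varepsilon$. Then $\|x_{K_j}-v_j\|<2\varepsilon$. Since $\lim_j\|v_i-v_j\|\ge\sqrt2e^{-2}>4\varepsilon$ for every $i$, the sequence $(x_k)$ is not Cauchy. □

From now on we assume (R) and fix $c\in(0,1)$ and $n$. The **worst-case residual** $W_K$ is the supremum of $\|x_K-\Gamma x_K\|$ over all Hilbert spaces, problems (1.1), $c$-contractions and runs of Algorithm 1 such that
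$$\|x_1-\overline x\|\le1,\qquad\|f(\overline x)-\overline x\|\le1,\qquad\theta_k\|x_k-x_{k-1}\|\le k^{-2}.\tag{3.2}$$
Any run with inertial terms $O(k^{-2})$ satisfies (3.2) after rescaling the space. Constants in $C$, $O$, $\lesssim$ and $\asymp$ may depend on $a,c,n,\alpha,\beta,\lambda/\mu$. All our lower bounds use $\theta_k=0$, and the examples may depend on $K$.

Write $d_k(h)=\|x_{k+h}-x_k\|$ and $r_k=x_k-Tx_k$.

**Lemma 3.3.** *We have $W_K\gtrsim1/K$. Under (3.2), the iterates stay within a distance $C$ of $\overline x$, $\ x_{k+1}-x_k=-r_k+O(1/k)$, and for $h\ge1$,*
$$d_{k+1}(h)\le(1-\gamma_k)\|Tx_{k+h}-Tx_k\|+\gamma_k\Big(c\|x_{n(k+h)}-x_{n(k)}\|+C\min\{1,h/k\}\Big).\tag{3.3}$$

*Proof.* For the lower bound take $\mathcal H=\mathbb R$, $A=0$, $B$ the normal cone of $\{0\}$, $f\equiv1$ and $x_1=0$. Then $\Gamma=0$ and $x_K\ge\gamma_{K-1}$.

Boundedness follows from (3.1). Put $f_k=f(x_{n(k)})$. Then $x_{k+1}=\gamma_kf_k+(1-\gamma_k)Tx_k+O(k^{-2})$, which gives the formula for $x_{k+1}-x_k$. It also gives
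$$\begin{aligned}x_{k+h+1}-x_{k+1}={}&(1-\gamma_k)(Tx_{k+h}-Tx_k)+\gamma_k(f_{k+h}-f_k)\\&+(\gamma_{k+h}-\gamma_k)(f_{k+h}-Tx_{k+h})+O(k^{-2}).\end{aligned}$$
Since $\gamma_k-\gamma_{k+h}=\gamma_kh/(k+h+a)$, (3.3) follows. □

**Theorem 3.4.** *Assume (R), and let $n(k)=\lceil qk\rceil$ with $0<q\le1$. Put $L=\log(1/q)$, $\sigma(g)=a(1-cq^g)$ and*
$$E=\max_{g\ge0}\min\Big\{1-g,\ \frac{1-g+\sigma(g)}2\Big\}.$$
*Then, for large $K$,*
$$K^{-E}(\log K)^{-2}\lesssim W_K\lesssim K^{-E}\log K.$$
*If $a(1-c)\ge1$, then $E=1$. Otherwise let $g_1\in(0,1)$ solve $\sigma(g_1)=1-g_1$. Then*
$$E=\begin{cases}\frac12\big(1+a(1-c)\big),&acL\le1,\\[2pt] \frac12\Big(1+a-\dfrac{1+\log(acL)}L\Big),&1<acL<q^{-g_1},\\[2pt] 1-g_1,&acL\ge q^{-g_1}.\end{cases}\tag{3.4}$$

*Proof.* If $a(1-c)\ge1$, the maximum is attained at $g=0$. Otherwise the minimum equals $1-g$ for $g\ge g_1$. On $[0,g_1]$ it equals the concave function $(1-g+\sigma(g))/2$, whose derivative is $(acLq^g-1)/2$. In the three cases of (3.4), the maximizer is therefore $0$, $\log(acL)/L$ and $g_1$, respectively. Below, $g$ denotes the maximizer. Note that $E>1/2$, so $g<1/2$.

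**Step 1: a Hölder estimate.** Put $s=\min\{\sigma(g),1-g\}$ and $\delta=s+g$. Then
$$0<s\le\delta\le1,\qquad s<a,\qquad\frac{acq^{\delta-s}}{a-s}\le1,\qquad E=\frac12+s-\frac\delta2.$$
We claim that
$$d_k(h)\lesssim h^\delta k^{-s}\log(k+1)\qquad(k,h\ge1).\tag{3.5}$$
Let $v_k=\sup_hd_k(h)/h^\delta$. If $q=1$, then (3.3) gives $v_{k+1}\le(1-(1-c)\gamma_k)v_k+Ck^{-1-\delta}$. The claim follows because $s\le\min\{\delta,a(1-c)\}$.

Let $q<1$ and $M_K=\max_{k\le K}k^sv_k$. Fix $h$ and write $n(k+h)-n(k)=qh(1+\varepsilon_k)$. By concavity,
$$\|x_{n(k+h)}-x_{n(k)}\|\le M_{n(k)}(qk)^{-s}(qh)^\delta(1+\delta\varepsilon_k).$$
Since $0\le n(k)-qk<1$, the sum of the $\varepsilon_k$ over any interval telescopes to a number of modulus at most $1/q$. Summation by parts and (2.2) give, uniformly in $h$,
$$\sum_{k=1}^{K-1}\pi_{k,K}k^{-s}(1+\delta\varepsilon_k)\le\frac a{a-s}K^{-s}(1+CK^{-\eta}),\qquad\eta=\tfrac12\min\{1,a-s\}.$$
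Also $\min\{1,h/k\}\le h^\delta k^{-s}$. Applying (2.1) to (3.3), we get
$$K^sv_K\le(1+CK^{-\eta})M_{n(K)}+C.$$
For large $K$ we have $n(K)\le\frac{1+q}2K$. Along a geometric sequence $K_i$ of ratio $2/(1+q)$, it follows that $M_{K_{i+1}}\le(1+CK_i^{-\eta})M_{K_i}+C$. Thus $M_K\lesssim\log(K+1)$, proving (3.5).

**Step 2: the upper bound.** Let $h=\lfloor\sqrt K\rfloor$ and $\psi=h^\delta K^{-s}\log K$, so that $\psi\ge h/K$. For $K\le k\le2K$ and $1\le i\le h$, (3.5) bounds both $d_k(i)$ and $\|x_{n(k+i)}-x_{n(k)}\|$ by $C\psi$. Squaring (3.3) and using Lemma 2.2 gives
$$d_{k+1}(i)^2\le d_k(i)^2-\nu\|r_{k+i}-r_k\|^2+C\psi^2/K.$$
Hence $\sum_{k=K}^{2K}\|r_{k+i}-r_k\|^2\lesssim\psi^2$. Lemma 3.3 also gives
$$hr_k=x_k-x_{k+h}-\sum_{i=0}^{h-1}(r_{k+i}-r_k)+O(h/K).$$
By the Cauchy–Schwarz inequality,
$$\frac1K\sum_{k=K}^{2K}d_k(1)\lesssim\frac\psi h+\frac\psi{\sqrt K}+\frac1K\lesssim K^{-E}\log K.\tag{3.6}$$
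To reach the last iterate, sum (3.3) with lag one. For $K/2\le k\le K$,
$$d_K(1)\le d_k(1)+\frac CK\sum_{qK/2\le i\le n(K)}d_i(1)+\frac CK.$$
Average over $k$ and apply (3.6) to both sums. This gives $d_K(1)\lesssim K^{-E}\log K$, and Lemmas 2.2 and 3.3 give the upper bound for $W_K$.

**Step 3: a chain of oscillators.** By Lemma 3.3, we may assume $a(1-c)<1$ for the lower bound. Put
$$\ell=\frac{q^{-g}}{ac},\qquad m=m(J)=\big\lceil2Je^{J(\ell-L)_+}\big\rceil,$$
and let $J$ be the largest integer with $4mq^{-J}e^{J\ell}\le K$. Then
$$K\asymp mq^{-J}e^{J\ell}\asymp Je^{J(\ell+\max\{\ell,L\})}.\tag{3.7}$$
Set $C_0=16a+4$ and $\xi_j=q^j/\big((1+C_0/q)m\big)$.

On $\mathbb R\oplus\mathbb C^{J+1}$, apply Lemma 2.3 with $N=\operatorname{diag}(1/m,\mathrm i\tau_0,\dots,\mathrm i\tau_J)$. For large $K$ we can choose $\tau_j\asymp\xi_j$ so that $p_j:=p(\mathrm i\tau_j)$ has argument $-\xi_j$. Then $|p_j|\ge e^{-C\xi_j^2}$ and $S=\{0\}$. Take
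$$f(t,x^0,\dots,x^J)=\big(1,\ c(t-\tfrac12)_+,\ cx^0,\dots,cx^{J-1}\big),\qquad x_1=(1,0,\dots,0).$$
This $f$ is a $c$-contraction, and (3.2) holds.

The first coordinate is $t_k=\sum_{i=0}^{k-1}\pi_{i,k}\,p(1/m)^{k-1-i}$, and $1-2/m\le p(1/m)\le1-1/(2m)$. Thus $t_k\ge3/4$ for $k\le m/8$. Separating the last $4m$ terms gives $t_k\le4ma/(k-4m)+e^{-2}\le1/2$ for $k\ge C_0m$. Consequently, the input $\varphi_k=c(t_{n(k)}-\frac12)_+$ is at least $c/4$ for $k\le m/8$ and vanishes for $k\ge C_0m/q$.

Solving the remaining coordinates successively gives
$$x_K^J=c^J\sum\varphi_{k_0}\prod_{j=0}^J\pi_{k_j,n_j}\,p_j^{\,n_j-1-k_j},\tag{3.8}$$
where $n_J=K$, $n_j=n(k_{j+1})$ for $j<J$, and the sum runs over $1\le k_j<n_j$.

Since $\xi_{j+1}=q\xi_j$,
$$\sum_{j=0}^J\xi_j(n_j-1-k_j)-\xi_JK=-\xi_0k_0-\sum_{j=0}^J\xi_j+\sum_{j=0}^{J-1}\xi_j\big(n(k_{j+1})-qk_{j+1}\big).$$
For a nonzero term of (3.8), the right side has modulus at most $\xi_0(C_0m/q+J+1)\le1$. All terms therefore lie within one radian of a common direction. So $|x_K^J|$ is at least half the sum of the moduli of any subfamily of them.

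**Step 4: counting the terms.** For $u$ in the polytope of Lemma 2.4, put
$$s_j=3mq^{-j}e^{u_j},\qquad k_j=\lfloor s_j\rfloor-2(J-j)\quad(1\le j\le J),$$
and let $1\le k_0\le m/8$. These tuples occur in (3.8). Indeed, $qk_1\ge m$, $k_J<K$, and $qk_{j+1}\ge s_j-2(J-j)+1>k_j$ for $1\le j<J$.

They satisfy $n_j\lesssim mq^{-j}e^{j\ell}$, so
$$\sum_j\xi_j^2n_j\lesssim\frac1m\sum_{j=0}^Je^{j(\ell-L)}\lesssim1.$$
Thus the product of the powers of $|p_j|$ is bounded below. Since $k_j\ge m\ge2J$ for $j\ge1$, (2.2) gives
$$\prod_{j=0}^J\pi_{k_j,n_j}=\frac{aP_{k_0}}{k_0P_K}\prod_{j=1}^J\frac{aP_{k_j}}{k_jP_{n(k_j)}}\gtrsim\frac{k_0^{a-1}}{K^a}(aq^{-a})^J\prod_{j=1}^J\frac1{k_j}.$$
Each tuple $(k_1,\dots,k_J)$ comes from a subset of a unit cube in the variables $s_j$, on which $1/k_j\ge1/s_j$. The sum of $\prod_j1/k_j$ is therefore at least $\int\prod_jds_j/s_j$, which is the volume of the polytope. By Lemma 2.4, Stirling's formula and (3.7),
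$$|x_K^J|\gtrsim(m/K)^a(acq^{-a})^J(e\ell)^JJ^{-3/2}\asymp J^{-3/2}\big(e\,ac\,\ell\,e^{-a\ell}\big)^J.$$
We have $\xi_J\asymp e^{J\ell}/K$ and $1+\log(ac\ell)=acq^g\ell+gL$. Lemma 2.3 now gives
$$W_K\gtrsim K^{-1}J^{-3/2}\exp\Big(J\big[\ell(1-\sigma(g))+gL\big]\Big).$$

In the first case of (3.4), $g=0$ and $\ell\ge L$. In the second, $\ell=L$. In the third, $\ell\le L$ and $1-\sigma(g)=g$. In each case the square bracket equals $(1-E)(\ell+\max\{\ell,L\})$. By (3.7), $W_K\gtrsim K^{-E}J^{-3/2-(1-E)}$. Since $J\asymp\log K$ and $E>1/2$, the proof is complete. □

Thus a proportional delay never raises the exponent to one when $a(1-c)<1$. Longer delays can. Recall that $n$ is *regularly varying of index $\rho$* if $n(\lfloor tk\rfloor)/n(k)\to t^\rho$ for every $t>0$. For nondecreasing $n$, this convergence is locally uniform.

**Theorem 3.5.** *Assume (R) with $a>1$. Let $n$ be nondecreasing, unbounded and regularly varying of index $\rho\in[0,1]$, and put $\chi=ac\rho/(a-1)$.*

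(i) *If $a(1-c\rho)>1$, that is, $\chi<1$, then $W_K\asymp1/K$.*

(ii) *If $a(1-c\rho)<1$, then $KW_K\to\infty$.*

(iii) *If $n(k)=\lceil k^\rho\rceil$ with $0<\rho<1$ and $\chi\ge1$, then*
$$W_K=K^{-1}(\log K)^{\kappa+o(1)},\qquad\kappa=\frac{\log\chi}{\log(1/\rho)}.$$

*Proof.* **Step 1: upper bounds.** Put $M_K=\max_{k<K}kd_k(1)$, with $M_1=0$, and $G(k)=\sum_{1\le i<n(k)}1/i$. From (3.3), (2.1) and $a>1$,
$$Kd_K(1)\le\chi_KM_{n(K)}+C,\qquad\chi_K=cK\sum_{k=1}^{K-1}\pi_{k,K}\big(G(k+1)-G(k)\big).\tag{3.9}$$
The measures with masses $G(k+1)-G(k)$ at the points $k/K$ converge to $\rho\,dt/t$ on every interval $[\varepsilon,1]$. Since $G(2k)-G(k)$ is bounded, the indices $k\le\varepsilon K$ contribute $O(\varepsilon^{a-1})$ to $\chi_K$. By (2.2),
$$\chi_K\to ac\rho\int_0^1t^{a-2}\,dt=\chi.$$
If $\chi<1$, then (3.9) shows that $M_K$ is bounded. With Lemmas 2.2 and 3.3, this proves (i).

In case (iii), every $\chi'>\chi$ satisfies $M_K\le\chi'M_{n(K)}+C_{\chi'}$. A bounded index is reached after $\log\log K/\log(1/\rho)+O(1)$ applications of $n$. This gives the upper bound in (iii). If $\chi=1$, Lemma 3.3 gives the matching lower bound.

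Assume from now on that $\chi>1$. We build layers $0,\dots,J$, each of which moves almost $\chi$ times faster than the preceding one in logarithmic time.

**Step 2: time scales and the first layer.** Fix a small $\varepsilon>0$ and an integer $J\ge1$. Define
$$K_J=K,\quad K_{j-1}=n(K_j),\qquad t_J=1,\quad t_{j-1}=\tfrac12(\varepsilon t_j)^\rho,$$
$$\eta=\max_{1\le j\le J}\ \max_{\varepsilon t_jK_j\le k\le K_j}\big|n(k)/K_{j-1}-(k/K_j)^\rho\big|.$$
For fixed $\varepsilon$ and $J$, we have $K_0\to\infty$ and $\eta\to0$ as $K\to\infty$.

We will apply Lemma 2.3 on $\bigoplus_{j=0}^J\mathcal H_j$, with $N=\bigoplus_jN_j/K_j$ and
$$f(x)=\big(F_0,f_1(x^0),\dots,f_J(x^{J-1})\big),\qquad x_1=(F_0,0,\dots,0).$$
Each $f_j$ will be $c$-Lipschitz, and hence so will $f$. The iterates in a layer do not depend on later layers. In layer $j$ they will follow a solution of
$$X_j'=-N_jX_j+\frac at(F_j-X_j)\tag{3.10}$$
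which satisfies
$$\|X_j(t)-X_j(s)\|\ge V_j\min\{\log(t/s),h_j\}\qquad(t_j\le s\le t\le1).\tag{3.11}$$

Let $I=\lceil\log(1/t_0)\rceil$, $\mathcal H_0=\mathbb R^{I+1}$, $N_0=\operatorname{diag}(1,e,\dots,e^I)$ and $F_0=(1,\dots,1)/\sqrt{I+1}$. A solution of (3.10) is
$$X_0(t)=\frac{(Y(e^it))_{i=0}^I}{\sqrt{I+1}},\qquad Y(t)=a\int_0^1u^{a-1}e^{-t(1-u)}\,du.$$
We have $Y'<0$, and each $s\in[t_0,1]$ satisfies $e^is\in[1,e]$ for some $i\le I$. Hence (3.11) holds with $h_0=1$ and $V_0=c_0/\sqrt{I+1}$, where $c_0\in(0,1]$ depends only on $a$. Note that $I\le1+J\log(2/\varepsilon)$.

**Step 3: amplification.** For $j\ge1$, let $\mathcal H_j$ be the complex $L^2$ space of the uniform probability measure on $[-\sqrt3,\sqrt3]$. Let $\Xi$ be multiplication by the variable, so that $\|\Xi\mathbf1\|=1$, and put $U(y)=e^{-\mathrm iy\Xi}\mathbf1$. These are unit vectors, and
$$\phi(y):=\|U(y)-U(0)\|=\Big(2-2\frac{\sin\sqrt3y}{\sqrt3y}\Big)^{1/2}.$$
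For $y\ge0$ and small $\varepsilon$, we have $\phi(y)\gtrsim\min\{y,1\}$ and $\phi(y)\ge(1-\varepsilon)\min\{y,\varepsilon\}$.

Given layer $j-1$, set
$$s_j=\varepsilon t_j,\qquad\Omega_j=\frac2{\varepsilon s_jh_{j-1}},\qquad b_j=\frac{c\rho V_{j-1}}{(1+\varepsilon)\Omega_j},\qquad N_j=\mathrm i\Omega_j\Xi,\qquad F_j(t)=\frac{b_j}tU(\Omega_jt).$$
On $[s_j,1]$,
$$\|tF_j'(t)\|\le c\rho V_{j-1},\qquad2\|F_j(t)\|\le2b_j/s_j\le\varepsilon cV_{j-1}h_{j-1}.$$
By (3.11), the assignment $X_{j-1}(t^\rho)\mapsto F_j(t)$, $t\in[s_j,1]$, is well defined and $c$-Lipschitz. Extend it by Theorem 2.5 and project onto the ball of radius $b_j/s_j$ about zero. This defines $f_j$, and all the iterates $x_k^j$ lie in that ball.

Let $X_j$ solve (3.10) with $X_j(s_j)=x^j_{\lceil s_jK_j\rceil}$. With $a'=a/(a-1)$, the solution is
$$X_j(t)=\frac{a'b_j}t\big(U(\Omega_jt)+Z(t)\big),\qquad Z(t)=(s_j/t)^{a-1}e^{-tN_j}v,\qquad\|v\|\le2.\tag{3.12}$$
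On $[t_j,1]$ we have $\|Z\|\le2\varepsilon^{a-1}$ and $\|Z'\|\lesssim\varepsilon^{a-1}\Omega_j$.

Let $t_j\le s\le t\le1$, $r=s/t$ and $y=\Omega_j(t-s)$. Since $\phi\le2$ and $1-r\le\min\{y,1\}$,
$$\|rU(\Omega_jt)-U(\Omega_js)\|=\sqrt{(1-r)^2+r\phi(y)^2}\ge\frac{1+r}2\phi(y),\qquad\|rZ(t)-Z(s)\|\lesssim\varepsilon^{a-1}\phi(y).$$
Therefore
$$\|X_j(t)-X_j(s)\|\ge(1-C\varepsilon^{a-1})\,a'b_j\,\phi(y)\,\frac{s^{-1}+t^{-1}}2.$$
The last fraction is at least one, and its product with $t-s$ is at least $\log(t/s)$. Thus (3.11) holds with
$$h_j=\frac\varepsilon{\Omega_j},\qquad V_j=\chi_\varepsilon V_{j-1},\qquad\chi_\varepsilon=\frac{(1-\varepsilon)(1-C\varepsilon^{a-1})}{1+\varepsilon}\,\chi.$$

For small $\varepsilon$ we have $\chi_\varepsilon>1$ and $V_jh_j\le V_{j-1}h_{j-1}/2$. The radii $b_j/s_j$ then sum to at most one, so $\|f(0)\|\le2$. Each $N_j$ is injective, so $S=\{0\}$. After scaling by $1/2$, the example satisfies (3.2).

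**Step 4: return to the iteration.** The number $Q=\max\{\Omega_J,1/(\varepsilon t_0)\}$ does not depend on $K$. Suppose that $K_0\ge3Q$ and $\eta\le t_0$. Then $\|N\|\le1$. On the domains of the curves,
$$\|X_j\|\le1,\quad\|X_j'\|\lesssim Q,\quad\|X_j''\|\lesssim Q^2,\quad\|F_j(t)-X_j(t)\|\lesssim Qt.$$
Taylor's formula and Lemma 2.3 give, at $t=k/K_j$,
$$X_j(t+1/K_j)=\gamma_kF_j(t)+(1-\gamma_k)p(N_j/K_j)X_j(t)+O\Big(\frac Q{kK_j}+\frac{Q^2}{K_j^2}\Big).$$
These errors, together with the initial error $O(Q/K_j)$, sum to $O(Q^2K_0^{-1/2})$.

Put $e_j=\max_{t_jK_j\le k\le K_j}\|x_k^j-X_j(k/K_j)\|$. For $j\ge1$ and $s_jK_j\le k\le K_j$, we have $n(k)/K_{j-1}\in[t_{j-1},1]$. Hence
$$\|f_j(x^{j-1}_{n(k)})-F_j(k/K_j)\|\le e_{j-1}+CQ\eta.$$
Since $T$ is nonexpansive and the weights in (2.1) sum to one, $e_j\le e_{j-1}+CQ^2(\eta+K_0^{-1/2})$, where $e_{-1}=0$. By (3.12), $\|N_JX_J(1)\|\ge V_J/2$ for small $\varepsilon$. Lemma 2.3 now yields
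$$KW_K\ge\frac{\chi_\varepsilon^JV_0}{12}-CJQ^3\big(\eta+K_0^{-1/2}\big).\tag{3.13}$$
Letting $K\to\infty$ and then $J\to\infty$ proves (ii).

In case (iii), $t_0$ is bounded below independently of $J$, so $Q\le C_\varepsilon^J$. Moreover, $\eta\le1/K_0$ and $K_0\ge K^{\rho^J}$. Choose
$$J=\Big\lfloor\frac{\log\log K-2\log\log\log K}{\log(1/\rho)}\Big\rfloor.$$
Then $\log K_0\ge(\log\log K)^2$. The assumptions of this step therefore hold for large $K$, and the error in (3.13) tends to zero. Since $\chi_\varepsilon\to\chi$ as $\varepsilon\to0$, the lower bound in (iii) follows. □

**Remark 3.6.** Age alone does not determine the rate. The delay $n(k)=2^{\lfloor\log_2k\rfloor}$ exceeds $k/2$, but it is not regularly varying. As in a restarted method, its anchor changes only at powers of two. For $a>1$, (3.3) and (2.2) give
$$d_K(1)\lesssim K^{-1}+K^{-a}\sum_{2^i\le K}2^{i(a-1)}\lesssim K^{-1}.$$
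Hence $W_K\asymp1/K$ for every $c\in(0,1)$.

## 4. Applications

### 4.1. Contractions with an unknown constant

By Theorem 3.4, no fixed $a$ gives the undelayed scheme the worst-case order $1/k$ for all contractions. Indeed, its exponent tends to $1/2$ as $c\to1$. A delay removes this restriction.

**Theorem 4.1.** *In Algorithm 1, take constant $\alpha,\beta\in[0,1)$ and $\lambda\in(0,2\mu)$, and let*
$$\gamma_k=\frac2{k+2},\qquad n(k)=\lceil\sqrt k\rceil,\qquad\theta_k\|x_k-x_{k-1}\|=O(k^{-2}).$$
*For every contraction $f$, we have $x_k\to\overline x$ strongly and $\|x_k-\Gamma x_k\|=O(1/k)$. The first $k$ steps need only $\lceil\sqrt k\rceil$ evaluations of $f$.*

*Proof.* Apply Theorems 3.1 and 3.5(i), noting that $a(1-c\rho)=2-c>1$. □

The gain concerns the residual, and the selection of $\overline x$ within $S$ may become slower. For $A=B=0$, $f(x)=cx$, $x_1=1$ and $\theta_k=0$, the undelayed iterates decay like $k^{-2(1-c)}$. The delayed ones satisfy $\min_{i\le k}x_i\ge c\min_{i\le n(k)}x_i$, so they decay no faster than a negative power of $\log k$.

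**Example 4.2.** For $c=1/2$ and $\gamma_k=1/(k+1)$, all three regimes of Theorem 3.4 occur, as shown in Table 1.

**Table 1.** The exact exponent for $n(k)=\lceil qk\rceil$, with $L=\log(1/q)$.

| Range | Exponent $E$ |
|---|---|
| $0\le L\le2$ | $3/4$ |
| $2\le L\le2e$ | $1-\big(1+\log(L/2)\big)/(2L)$ |
| $L\ge2e$ | $1-g$, where $2ge^{gL}=1$ |

### 4.2. Convex minimization problems

Let $\Phi=\Phi_1+\Phi_2$ have a minimizer. Assume that $\Phi_1$ is convex with a $(1/\mu)$-Lipschitz gradient, and that $\Phi_2$ is proper, convex and lower semicontinuous. Then $A=\nabla\Phi_1$ and $B=\partial\Phi_2$ satisfy our assumptions [15].

**Corollary 4.3.** *With the parameters of Theorem 4.1 and any contraction $f$, the iterates converge strongly to the minimizer $\overline x$, and $\Phi(\Gamma x_k)-\min\Phi=O(1/k)$.*

*Proof.* The vector $v_k=(x_k-\Gamma x_k)/\lambda+A\Gamma x_k-Ax_k$ belongs to $\partial\Phi(\Gamma x_k)$ and has norm $O(1/k)$. Hence $\Phi(\Gamma x_k)-\Phi(\overline x)\le\|v_k\|\,\|\Gamma x_k-\overline x\|=O(1/k)$. □

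## 5. Conclusions

In the scheme of [11], any index $n(k)\to\infty$ may be used in the viscosity term without changing the limit. Under (R), the current index need not give the best worst-case residual. When $a(1-c)<1$, a proportional delay improves the exponent exactly when $ac\log(1/q)>1$. For $a>1$ and the regularly varying delays of Theorem 3.5, the threshold for the order $1/k$ is $a(1-c\rho)=1$.

Two questions remain open. We have not decided whether $KW_K$ is bounded exactly at this threshold. Also, our lower bounds use specially constructed contractions, so the rates for the subclass $f=c\,Id$ could be better.
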